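# An elementary convergence proof for a nonsmooth Newton method for the generalized complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Vivas, Pérez and Arias for a nonsmooth Newton method with line search for the generalized complementarity problem. For continuously differentiable data, if the iterates accumulate at an R-regular solution, then they converge to it, full Newton steps are eventually taken, and the rate is q-superlinear. The rate is q-quadratic if the derivatives are locally Lipschitz. The proof shows that, near the solution, each nonsmooth Newton step is exactly a classical Newton step for one member of a compact family of smooth systems having that solution. It needs neither semismoothness nor the calculus of generalized Jacobians.

**Keywords** Generalized complementarity · Nonsmooth Newton method · R-regularity · Quadratic convergence

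**Mathematics Subject Classification** 90C33 · 65K10 · 65H10

## 1 Introduction

Given continuously differentiable maps $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(F,G)$ asks for a point $x$ with

$$F_i(x)\ge0,\qquad G_i(x)\ge0,\qquad F_i(x)G_i(x)=0,\qquad i=1,\dots,n.$$

The choice $G(x)=x$ gives the nonlinear complementarity problem. For that case, Kanzow and Kleinmichel [1] introduced the functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4),$$

which vanish exactly when $a,b\ge0$ and $ab=0$. The function $\varphi_2$ is that of Fischer [2]. The solutions of GCP$(F,G)$ are thus the zeros of the operator $\Phi_\lambda$, and of the merit function $\Psi_\lambda$, defined by

$$\Phi_\lambda(x)=\big(\varphi_\lambda(F_i(x),G_i(x))\big)_{i=1}^n,\qquad \Psi_\lambda(x)=\tfrac12\|\Phi_\lambda(x)\|^2 .$$

Vivas, Pérez and Arias [3] solve $\Phi_\lambda(x)=0$ by a Newton method with an Armijo search on $\Psi_\lambda$, extending the methods of [1, 4]. An earlier trust region method for $\lambda=2$ appears in [5]. The main result of [3], Theorems 6 and 7 there, is that iterates accumulating at an R-regular solution converge to it q-superlinearly, and q-quadratically under a Lipschitz condition on the derivatives.

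The proof in [3] combines a global analysis of accumulation points, semismooth Newton theory [6, 7] and a theorem of Facchinei on unit steps [8]. It is known that the line search can be handled more directly, by comparing the residuals before and after a superlinear step; see [9, 10] and the comments in [11, Section 4]. This shorter route still needs the following nonsmooth analysis to show that the step is superlinear or quadratic:

- the strong semismoothness of $\varphi_\lambda$;
- the composition theorems for semismooth and strongly semismooth maps;
- a chain rule estimate for the generalized Jacobian of $\Phi_\lambda$;
- the upper semicontinuity of that Jacobian, to bound inverses near the solution.

In this paper, we replace these four ingredients by one observation (Lemma 2). The square root in $\varphi_\lambda$ is a Euclidean norm. In the components where both $F_i$ and $G_i$ vanish at the solution, we replace this norm by the linear form that supports it at the current iterate. The resulting system is smooth near the solution, still vanishes there, and has exactly the same Newton step. The classical estimate for Newton's method then applies, uniformly because the linear forms range over a compact set.

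Reading a nonsmooth Newton step as a smooth one is the idea of Kojima and Shindo [12] for maps with finitely many smooth pieces. Their setting does not cover $\varphi_\lambda$, whose gradients near the origin fill an ellipse, and Lemma 2 supplies a compact family in place of the finite one. The homogeneity of the norm, on which the lemma rests, also underlies the usual proofs of its semismoothness [10] and Shapiro's decomposable functions [13]. We retain two known arguments and give them in full: the Schur complement argument of [1, 14] and the comparison of residuals mentioned above.

Section 2 contains the definitions. Section 3 constructs the smooth systems and estimates the Newton step. Section 4 states the algorithm and proves its convergence, and Section 5 concludes.

## 2 Preliminaries

We fix $\lambda\in(0,4)$ and write $\Phi=\Phi_\lambda$ and $\Psi=\Psi_\lambda$. Vector norms are Euclidean, matrix norms are the induced ones, and derivatives of scalar functions are row vectors. A map is of class $LC^1$ if it has a locally Lipschitz derivative.

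**Definition 1** The B-Jacobian $\partial_B\Phi(x)$ is the set of all limits $\lim_j\Phi'(y_j)$, where $y_j\to x$ and $\Phi$ is differentiable at each $y_j$.

A solution $x_*$ of GCP$(F,G)$ splits the indices into the sets

$$\alpha=\{i:F_i(x_*)>0\},\qquad \beta=\{i:F_i(x_*)=G_i(x_*)=0\},\qquad \gamma=\{i:G_i(x_*)>0\}.$$

**Definition 2** [3]. The solution $x_*$ is R-regular if $F'(x_*)$ is nonsingular, the block $K_{\alpha\alpha}$ of $K=G'(x_*)F'(x_*)^{-1}$ is nonsingular, and

$$S=K_{\beta\beta}-K_{\beta\alpha}K_{\alpha\alpha}^{-1}K_{\alpha\beta}$$

is a P-matrix, that is, each $w\ne0$ has an index $i$ with $w_i(Sw)_i>0$. Conditions on empty blocks are void.

## 3 The operator $\Phi_\lambda$

Choose unit vectors $s_1,s_2\in\mathbb R^2$ with $s_1^Ts_2=\lambda/2-1\in(-1,1)$. They are linearly independent, and $\|as_1+bs_2\|^2=(a-b)^2+\lambda ab$. Hence

$$\Phi_i=\|z_i\|-F_i-G_i,\qquad\text{where } z_i(x)=F_i(x)s_1+G_i(x)s_2 .$$

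In particular, $\Phi$ is locally Lipschitz. On the open set where $z_i\neq0$, the component $\Phi_i$ is continuously differentiable, with derivative

$$(u_i^Ts_1-1)F_i'+(u_i^Ts_2-1)G_i', \tag{1}$$

where $u_i=z_i/\|z_i\|$. We first recall the standard formula for the gradient of the merit function.

**Lemma 1** *The function $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\partial_B\Phi(x)$.*

*Proof* Let $H_i$ be the $i$th row of $H$. If $z_i(x)\ne0$, then $H_i=\Phi_i'(x)$, and $\frac12\Phi_i^2$ is continuously differentiable near $x$, with derivative $\Phi_i(x)H_i$ at $x$. If $z_i(x)=0$, then $\Phi_i(y)=O(\|y-x\|)$, so $\frac12\Phi_i^2$ has derivative $0=\Phi_i(x)H_i$ at $x$. The derivative is continuous there too, since at nearby points $y$ it is $O(|\Phi_i(y)|)$. Now sum over $i$. □

Fix a solution $x_*$ and an open ball $V$ centered at $x_*$ on which $z_i\ne0$ for all $i\notin\beta$. Let $\mathcal U$ be the compact set of families $u=(u_i)_{i\in\beta}$ with $u_i\in\mathbb R^2$ and $\|u_i\|\le1$ (a single point if $\beta=\emptyset$). For $u\in\mathcal U$, define $\Theta_u:V\to\mathbb R^n$ by

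$$\Theta_{u,i}=\begin{cases}u_i^Tz_i-F_i-G_i,& i\in\beta,\\ \|z_i\|-F_i-G_i,& i\notin\beta.\end{cases}$$

Each $\Theta_u$ is continuously differentiable, and $\Theta_u(x)$ and $\Theta_u'(x)$ are jointly continuous in $(u,x)$. The $i$th row of $\Theta_u'$ is given by (1), with $u_i$ constant for $i\in\beta$ and $u_i=z_i/\|z_i\|$ otherwise. Since $z_i(x_*)=0$ for $i\in\beta$,

$$\Theta_u(x_*)=0\qquad\text{for all }u\in\mathcal U. \tag{2}$$

The next lemma says that every Newton equation for $\Phi$ in $V$ is the Newton equation of some $\Theta_u$.

**Lemma 2** *For every $x\in V$ and $H\in\partial_B\Phi(x)$, there is $u\in\mathcal U$ such that $\Theta_u(x)=\Phi(x)$ and $\Theta_u'(x)=H$.*

*Proof* Suppose first that $\Phi$ is differentiable at $x$ and $H=\Phi'(x)$. For $i\in\beta$, we need $u_i^Tz_i$ to have the same value and derivative at $x$ as $\|z_i\|$. If $z_i(x)\ne0$, take $u_i=z_i(x)/\|z_i(x)\|$. If $z_i(x)=0$, take $u_i=0$: the function $\|z_i\|=\Phi_i+F_i+G_i$ is differentiable at its minimizer $x$, so its derivative vanishes there.

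In general, $H=\lim_j\Phi'(y_j)$ with $y_j\to x$. Choose $u^j\in\mathcal U$ for $y_j$ as above. By joint continuity, any accumulation point $u$ of $\{u^j\}$ has the required properties. □

R-regularity makes $x_*$ a regular zero of all these systems.

**Lemma 3** *If $x_*$ is R-regular, then $\Theta_u'(x_*)$ is nonsingular for every $u\in\mathcal U$.*

*Proof* Let $\Theta_u'(x_*)v=0$, and put $\xi=F'(x_*)v$ and $\eta=G'(x_*)v=K\xi$. By (1),

$$(1-u_i^Ts_1)\,\xi_i+(1-u_i^Ts_2)\,\eta_i=0,\qquad i=1,\dots,n,$$

where $u_i=s_1$ for $i\in\alpha$ and $u_i=s_2$ for $i\in\gamma$. By the Cauchy–Schwarz inequality, both coefficients are nonnegative. The first vanishes exactly when $u_i=s_1$, and the second exactly when $u_i=s_2$. As $s_1\ne s_2$, we get

$$\eta_\alpha=0,\qquad \xi_\gamma=0,\qquad \xi_i\eta_i\le0\quad(i\in\beta).$$

The two equalities give $\xi_\alpha=-K_{\alpha\alpha}^{-1}K_{\alpha\beta}\xi_\beta$ and $\eta_\beta=S\xi_\beta$. Since $S$ is a P-matrix, the inequalities force $\xi_\beta=0$. Thus $\xi=0$, and so $v=0$. □

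The classical estimate for Newton's method now carries over to $\Phi$.

**Proposition 1** *Let $x_*$ be R-regular. There is $c>0$ such that, for all $x$ near $x_*$ and all $H\in\partial_B\Phi(x)$,*

$$\|Hv\|\ge c\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{3}$$

*Moreover, uniformly in $H$, the step $d=-H^{-1}\Phi(x)$ satisfies*

$$\|x+d-x_*\|=o(\|x-x_*\|)\qquad\text{as }x\to x_*. \tag{4}$$

*If $F$ and $G$ are $LC^1$, or if $\Phi$ is $LC^1$, the right side of (4) can be replaced by $O(\|x-x_*\|^2)$.*

*Proof* By Lemma 3 and compactness,

$$c=\tfrac12\min\{\|\Theta_u'(x_*)v\|:\ u\in\mathcal U,\ \|v\|=1\}>0 .$$

By uniform continuity on compact sets,

$$\omega(r)=\max\{\|\Theta_u'(y)-\Theta_u'(x_*)\|:\ u\in\mathcal U,\ \|y-x_*\|\le r\}\to0\qquad\text{as }r\to0.$$

Put $e=x-x_*$ and $r=\|e\|$, and take $u$ from Lemma 2. Since $H=\Theta_u'(x)$, inequality (3) holds once $\omega(r)\le c$. Then, using (2),

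$$c\|e+d\|\le\|He-\Phi(x)\|=\Big\|\int_0^1\big[\Theta_u'(x)-\Theta_u'(x_*+\tau e)\big]e\,d\tau\Big\|\le2\omega(r)\,r,$$

which proves (4).

If $F$ and $G$ are $LC^1$, then (1) gives $\omega(r)=O(r)$, because each $u_i$ is either a constant of norm at most $1$ or the fixed continuously differentiable map $z_i/\|z_i\|$. If $\Phi$ is $LC^1$, then $H=\Phi'(x)$, and the same integral, with $\Phi$ in place of $\Theta_u$, is $O(r^2)$. □

## 4 Algorithm and convergence results

The method of [3] is the following.

**Algorithm 1** Choose $x_0\in\mathbb R^n$, $\rho>0$, $\sigma\in(0,1/2)$, $p>2$ and $\epsilon\ge0$. For $k=0,1,\dots$, while $\|\nabla\Psi(x_k)\|>\epsilon$:

1. Choose $H_k\in\partial_B\Phi(x_k)$ and solve $H_kd_k=-\Phi(x_k)$.
2. Set $d_k=-\nabla\Psi(x_k)$ instead if there is no solution, or if the solution found violates
$$\nabla\Psi(x_k)^Td_k\le-\rho\|d_k\|^p. \tag{5}$$
3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
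$$\Psi(x_k+td_k)\le\Psi(x_k)+\sigma t\,\nabla\Psi(x_k)^Td_k. \tag{6}$$
4. Set $x_{k+1}=x_k+t_kd_k$.

**Remark 1** The loop condition is misprinted in [3] with the inequality reversed. The steps are well defined: $\partial_B\Phi(x_k)$ is nonempty by Rademacher's theorem, and $d_k$ is a descent direction. As in [3], the theorems concern infinite sequences $\{x_k\}$, so no iterate is a solution.

For completeness, we first recover Theorems 4 and 5 of [3], by the usual Armijo argument and an argument of Moré and Sorensen [15]. The proof of the main theorem does not use this result.

**Theorem 1** *Every accumulation point $\bar x$ of a sequence $\{x_k\}$ generated by Algorithm 1 is stationary for $\Psi$. If $\bar x$ is isolated among the accumulation points, then $x_k\to\bar x$.*

*Proof* Put $g_k=\nabla\Psi(x_k)$. Either $d_k=-g_k$ or, by (5) and Lemma 1, $\rho\|d_k\|^p\le-g_k^Td_k=2\Psi(x_k)$. Hence

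$$\|d_k\|\le\max\{\|g_k\|,(\|g_k\|/\rho)^{1/(p-1)}\},\qquad -g_k^Td_k\ge\min\{\|g_k\|^2,2\Psi(x_k)\}. \tag{7}$$

Suppose $\nabla\Psi(\bar x)\ne0$, so that $\Psi(\bar x)>0$. Along a subsequence tending to $\bar x$, the $d_k$ are bounded and $-g_k^Td_k\ge\mu$ for some $\mu>0$. Uniformly along it, $\Psi(x_k+td_k)=\Psi(x_k)+tg_k^Td_k+o(t)$, so (6) holds for one fixed $t=2^{-m}$. The nonnegative, decreasing sequence $\Psi(x_k)$ then drops by at least $\sigma2^{-m}\mu$ infinitely often, which is impossible.

Now let $B$ be a closed ball centered at $\bar x$ that contains no other accumulation point. The iterates in $B$ converge to $\bar x$, and along them $d_k\to0$ by (7). So, for large $k$, $x_k\in B$ implies $x_{k+1}\in B$. The sequence therefore stays in $B$ eventually and converges to $\bar x$. □

We now prove the main theorem, which comprises Theorems 6 and 7 of [3].

**Theorem 2** *Let $F$ and $G$ be continuously differentiable, and suppose that a sequence $\{x_k\}$ generated by Algorithm 1 has an accumulation point $x_*$ that is an R-regular solution of GCP$(F,G)$. Then:*

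1. *For all large $k$, $H_k$ is nonsingular, $d_k=-H_k^{-1}\Phi(x_k)$ and $t_k=1$.*
2. *The whole sequence converges q-superlinearly to $x_*$.*
3. *If $F$ and $G$ are $LC^1$, or if $\Phi$ is $LC^1$, the convergence is q-quadratic.*

*Proof* Let $r=\|x-x_*\|>0$ be small, let $H\in\partial_B\Phi(x)$, and put $d=-H^{-1}\Phi(x)$. All estimates below are uniform in $H$. By (4),

$$\|x+d-x_*\|\le r/2,\qquad\text{and hence}\qquad r/2\le\|d\|\le3r/2 .$$

By Lemma 1 and (3),

$$-\nabla\Psi(x)^Td=\|\Phi(x)\|^2=\|Hd\|^2\ge c^2\|d\|^2 .$$

Since $p>2$, the direction $d$ passes test (5) for small $r$. Next, $\Phi$ is locally Lipschitz and vanishes at $x_*$, so (4) gives $\Psi(x+d)=o(r^2)$, whereas

$$\Psi(x)+\sigma\nabla\Psi(x)^Td=(\tfrac12-\sigma)\|\Phi(x)\|^2\ge(\tfrac12-\sigma)\,c^2r^2/4 .$$

Thus $t=1$ passes test (6) for small $r$.

Consequently, there is $\delta>0$ such that, from any iterate within distance $\delta$ of $x_*$, the algorithm takes the full Newton step and at least halves the distance to $x_*$. Since $x_*$ is an accumulation point, some iterate is that close, and by induction so are all later ones. This proves statement 1 and $x_k\to x_*$. The rates follow from Proposition 1 with $x=x_k$. □

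**Remark 2** Theorem 7 of [3] states the quadratic rate for $\Phi$ of class $LC^1$, while its proof invokes a result that assumes $F$ and $G$ to be $LC^1$. Statement 3 covers both hypotheses. The second one allows $\Phi$ to be nondifferentiable at $x_*$.

**Remark 3** R-regularity was used only to obtain (3). Theorem 2 therefore also holds under the BD-regularity assumption of [4], namely that all matrices in $\partial_B\Phi(x_*)$ are nonsingular. Indeed, if (3) failed for every $c$ and every neighborhood, Definition 1 would give points $y_j\to x_*$ at which the least singular value of $\Phi'(y_j)$ tends to $0$. These matrices are bounded, so a subsequence would converge to a singular element of $\partial_B\Phi(x_*)$.

## 5 Conclusions

Near a solution of GCP$(F,G)$, each Newton equation for $\Phi_\lambda$ is the classical Newton equation of one of the smooth systems $\Theta_u=0$. These systems form a compact family and share the solution, which is a regular zero of each of them when it is R-regular. The convergence theorem of [3] then follows from compactness and the fundamental theorem of calculus, for every $\lambda\in(0,4)$ and without strict complementarity. The algorithm itself is unchanged, and we refer to [3] for its numerical performance.
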